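# A Self-Correcting Deterministic Diffusion Sampler with Sharp Error Bounds for General Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Elamvazhuthi, Zhang, Jacobs, Oymak and Pasqualetti proposed a score-based generative model whose forward process is deterministic and is governed, in the limit, by the porous medium equation. Their error bound requires the true and learned scores to be Lipschitz, and it is exponential in the Lipschitz constant times the time horizon. We remove both assumptions and the exponential factor. We keep their forward process, loss and trained network, and add a deterministic correction to the reverse process. For every data distribution, including singular ones, a score matching error $\epsilon$ then causes a total variation error of order $\epsilon\sqrt{\log(1/\epsilon)}$. The size of the learned score enters only inside the logarithm. For uniform noise, the constant is independent of the data, the dimension and the horizon. We prove that this rate is exact for the corrected sampler, already in one dimension. Under the earlier assumptions, or for uniform noise with early stopping, the error is linear in $\epsilon$, an order that no algorithm can improve. For the uncorrected sampler, we remove the assumption on the true score and the exponential amplification of the initialization error.

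## 1 Introduction

Score-based generative models turn data into noise, learn a vector field along the way, and use that field to turn noise back into data (Song et al. 2020). When the reverse process is stochastic, Girsanov's theorem bounds the sampling error by the training error, with no derivative bound on the network (Chen et al. 2022). Corresponding estimates for Fokker–Planck equations appear in (Bogachev, Röckner, and Shaposhnikov 2016).

Less is known for deterministic samplers. The available bounds are exponential in a Lipschitz constant (Albergo and Vanden-Eijnden 2023; Benton, Deligiannidis, and Doucet 2023), require control of derivatives of the learned score (Huang, Huang, and Lin 2024; Li et al. 2024), or insert random corrector steps (Chen et al. 2023). A small score matching error does not by itself control the reverse ODE (Cont 2026).

In (Elamvazhuthi et al. 2024) the forward process is deterministic as well. Particles repel one another, and in the limit their density $\rho$ solves the porous medium equation, with $\nabla\rho$ playing the role of the score. The main result of that paper, its Lemma 6.4, is

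$$W_1(\text{output},\rho_d)\le Ce^{(L-\lambda)T}W_2(\rho_d,\rho_n)+\epsilon e^{LT}.\tag{1}$$

Here $\rho_d$ and $\rho_n$ are the data and noise distributions, $\lambda>0$ is the convexity constant of the potential, and $L$ is a Lipschitz constant for both scores. The Lipschitz assumption excludes the motivating case of an advancing support: the gradient of the Barenblatt solution already jumps at the edge of its support. The first term does not decay unless $L<\lambda$. Uniform noise, which the algorithm of that paper uses, is not covered.

Among related works, (Jacobs 2022) constructs Lagrangian flows for the porous medium equation through doubly logarithmic stability estimates, and (Lam 2026) studies this equation as a forward process for compactly supported laws. In (Herty and Tettamanti 2026) the reversal of a different nonlinear equation is stabilized using its exact forward solution. We know of no improvement of (1).

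We show that letting the generated particles repel each other resolves these difficulties. On the cube $[0,1]^d$ with uniform noise, Theorem 6.6 gives

$$\mathrm{TV}(\text{output},\rho_d)\le e^{-\pi^2T/2}+6\epsilon\sqrt{1+\log(2+\bar\epsilon^2/\epsilon^2)}\tag{2}$$

for every dimension, every horizon and every probability measure $\rho_d$. The quantity $\bar\epsilon$ is the unweighted score error on the region $0<\rho<1$. It is at most $3$ plus the $L^2$ norm of the learned score there. No early stopping is needed, and Theorem 6.8 shows that the square root of the logarithm is necessary for this sampler. Under the assumptions of (1), we replace $\epsilon e^{LT}$ by $\epsilon\sqrt{2(1+dLT)}$ and $e^{(L-\lambda)T}$ by $e^{-\lambda T}$, in total variation.

Adding and subtracting a diffusion term is the idea behind the reverse SDE (Anderson 1982). Our correction has the form of a maximum mean discrepancy flow (Arbel et al. 2019), and repulsion during generation was used to promote diversity in (Corso et al. 2023). The new part is the stability estimate. Girsanov's theorem does not apply, because the exact and learned reverse equations have different diffusion coefficients, both degenerate. We instead smooth the $L^1$ distance and optimize the smoothing scale, in the tradition of (Kuznetsov 1976; Carrillo 1999), using a functional adapted to the vacuum.

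Section 2 recalls the model, and Section 3 defines the corrected sampler. Section 4 gives two examples that limit what can be proved. Section 5 collects definitions and basic facts. Section 6 studies the forward process and then proves the upper and lower bounds.

## 2 Background

Let $\Omega\subset\mathbb R^d$ be open, bounded and convex, with volume $1$ and diameter $D$. Let $V\in C^2(\bar\Omega)$ satisfy $\nabla^2V\ge\lambda I$ with $\lambda\ge0$, and suppose that $\rho_n=-V$ is a probability density on $\Omega$. *Uniform noise* means $V\equiv-1$. The data distribution $\rho_d$ is any Borel probability measure on $\bar\Omega$.

The forward equation is

$$\partial_t\rho=\nabla\cdot\big(\rho\nabla(\rho+V)\big),\qquad\rho(0)=\rho_d,\tag{3}$$

with zero flux through $\partial\Omega$. A vector field $s(t,x)$ is trained to make

$$\int_0^T\!\!\int_\Omega\rho\,|s-\nabla\rho|^2\,dx\,dt\tag{4}$$

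small. In the notation of (Elamvazhuthi et al. 2024), our $s(t,x)$ is $-s(T-t,x,\theta)$. Their sampler is

$$\dot Y(\tau)=s(T-\tau,Y)+\nabla V(Y),\qquad Y(0)\sim\rho_n,\tag{5}$$

reflected at the boundary so that it stays in $\bar\Omega$. The bound (1) concerns the law of $Y(T)$. It assumes that $\lambda>0$, that $s$ is $L$-Lipschitz, and that

$$\rho\in C^1([0,T]\times\bar\Omega),\qquad\nabla\rho(t)\text{ is }L\text{-Lipschitz for all }t.\tag{R}$$

We use (R) only where it is explicitly stated.

## 3 Corrected Deterministic Diffusion Algorithm

Fix $0<\gamma\le1$, and write $\mu(T-\tau)$ for the density of the generated particles at reverse time $\tau$. We replace (5) by

$$\dot Y=s+\nabla V+\gamma(s-\nabla\mu),\qquad Y(0)\sim\rho_n.\tag{6}$$

The added term compares the learned score with the score of the particles themselves. It vanishes when $s=\nabla\rho$ and $\mu=\rho$. The density solves, backward from $t=T$,

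$$\partial_t\mu=\nabla\cdot\big(\mu[(1+\gamma)s+\nabla V-\gamma\nabla\mu]\big),\qquad\mu(T)=\rho_n,\tag{7}$$

with zero flux. We take (7) as the definition of the sampler. Lemma 5.2 shows that it is realized, to any accuracy, by an ODE whose vector field is smooth in space.

The correction needs no data and no retraining. With a mollifier $\mathcal K$, its particle form is

$$\dot Y_i=(1+\gamma)s(T-\tau,Y_i)+\nabla V(Y_i)-\frac\gamma N\sum_{j=1}^N\nabla\mathcal K(Y_i-Y_j),$$

which uses the same interaction as the forward algorithm. Like (1), our results concern continuous time, infinitely many particles and zero bandwidth.

Throughout, $s$ is Borel and bounded on $[t,T]\times\Omega$ for every $t>0$. It may blow up as $t\to0$. The output $\mu(0)$ means any weak limit point of $\mu(t)$ as $t\to0$. For bounded $s$ this is the endpoint of the solution.

## 4 Examples

**The uncorrected sampler needs a regularity assumption.** Take $\Omega=(0,1)$, $T=1$ and $\rho_d=\rho_n=1$, so that $\nabla\rho=0$. Let $\phi\in C_c^\infty(-1,1)$ satisfy $0\le\phi\le1$ and $\phi(0)=1$. Put $s(1-\tau,x)=\phi((x-\tau)/h)$. The loss (4) is at most $2h$. However, $Y(\tau)=\tau$ solves (5), and no trajectory crosses it. The output is therefore $\delta_1$, at $W_1$ distance $1/2$ from the data, for every $h>0$. Thus no bound of the form (2) holds for $\gamma=0$.

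**No algorithm has error smaller than order $\epsilon$.** Take uniform noise, $\epsilon\le1/3$, and a function $\zeta:\Omega\to\{-1,1\}$ of mean zero. For the two data densities $1\pm\sqrt2\,\epsilon\zeta$, the energy identity for (3) gives

$$\int_0^T\!\!\int\rho|\nabla\rho|^2\le\tfrac12\|\rho_d-1\|_2^2=\epsilon^2.$$

So $s=0$ has loss at most $\epsilon^2$ for both, for every $T$. The two densities are at total variation distance $\sqrt2\,\epsilon$. Any algorithm that sees only $s$ therefore errs by at least $\epsilon/\sqrt2$ on one of them.

## 5 Mathematical Preliminaries and Definitions

We write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. For probability densities this equals $\int(\mu-\nu)_+$. It is lower semicontinuous under weak convergence of both arguments, and $W_1\le D\cdot\mathrm{TV}$ on $\bar\Omega$. Spatial integrals are over $\Omega$ unless stated otherwise.

A *solution* of $\partial_tf=\nabla\cdot J$ on a compact time interval is a bounded nonnegative $f\in L^2_tH^1(\Omega)$, with $J\in L^2$, such that

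$$\langle\partial_tf,\varphi\rangle=-\int J\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1(\Omega)\text{ and a.e. }t.$$

Such an $f$ is continuous in time with values in $L^2$. For two solutions and $\Phi\in C^2([0,\infty)^2)$, mollification in time gives the chain rule

$$-\frac d{dt}\int\Phi(f_1,f_2)=\sum_{i=1}^2\int\nabla[\partial_i\Phi(f_1,f_2)]\cdot J_i.\tag{8}$$

We also use the fact that the gradient of an $H^1$ function vanishes almost everywhere on each level set. The next lemma follows from standard parabolic arguments (Ladyzhenskaya, Solonnikov, and Ural'tseva 1968).

**Lemma 5.1.** *Let $\gamma>0$, let $b$ be a bounded vector field, and let $f_0$ be a bounded probability density. Then $\partial_tf=\nabla\cdot(\gamma f\nabla f-fb)$ has a unique solution on $[0,T]$ with $f(0)=f_0$, and it has unit mass. For $t_1>0$, its supremum on $[t_1,T]\times\Omega$ has a bound that depends on $f_0$ only through $\|f_0\|_2$.*

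*Proof.* For $M\ge1$ and $0<\nu<1$, put $f^M=\min(f_+,M)$. Schauder's fixed point theorem gives a weak solution of

$$\partial_tf=\nabla\cdot\big((\gamma f^M+\nu)\nabla f-f^Mb\big).$$

Testing with $\min(f,0)$ and with $1$ shows that it is a probability density. Testing with $(f-k)_+$, for $k\ge0$, gives

$$\frac d{dt}\int(f-k)_+^2+\gamma\int_{\{f>k\}}f^M|\nabla f|^2\le\frac{\|b\|_\infty^2}\gamma\int_{\{f>k\}}f.\tag{9}$$

The case $k=0$ bounds $\sup_t\|f(t)\|_2$.

For $K\ge1$, set $k_j=K(2-2^{-j})$, $\tau_j=t_1(1-2^{-j})$ and $y_j=\int_{\tau_j}^T\int(f-k_j)_+^2$. On $\{f>k_{j+1}\}$ we have

$$f^M\ge1,\qquad f\le4^{j+2}(f-k_j)^2,\qquad f-k_j\ge K2^{-j-1}.$$

Hence (9), a time cutoff and the embedding $L^\infty_tL^2\cap L^2_tH^1\subset L^{2+4/d}$ give

$$y_{j+1}\le C4^jy_j\,(4^jy_j/K^2)^{2/(d+2)}.$$

If $K$ is large in terms of $\|f_0\|_2$, then $y_j\to0$, so $f\le2K$ after time $t_1$. If also $K\ge\|f_0\|_\infty$, no cutoff is needed and the bound holds from time $0$. These bounds do not depend on $M$ or $\nu$, so the truncation is inactive for large $M$. Testing with $\log(\gamma f+\nu)$ bounds $\nabla f$ in $L^2$ uniformly in $\nu$. The Aubin–Lions lemma then gives a solution as $\nu\to0$.

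For uniqueness, let $z=f_1-f_2$ and $\bar f=(f_1+f_2)/2$. The flux of $z$ is $\gamma\bar f\nabla z+z(\gamma\nabla\bar f-b)$. Testing with $\min(z_+/\delta,1)$ gives

$$\int z_+(t)\le\limsup_{\delta\to0}\iint_{\{0<z<\delta\}}|\nabla z|\,|\gamma\nabla\bar f-b|=0.$$

Exchanging $f_1$ and $f_2$ finishes the proof. □

Applied in reverse time, the lemma shows that (7) has a unique solution on $[t,T]$ for every $t>0$.

For measure data, $\rho$ denotes the Wasserstein gradient flow on $\bar\Omega$ of $\mathcal F(\nu)=\frac12\|\nu-\rho_n\|_2^2$. Up to a constant, this is the functional used in (Elamvazhuthi et al. 2024). We need the following facts from (Ambrosio, Gigli, and Savaré 2005, Theorems 11.2.1 and 11.2.8). The flow exists, is unique and is $W_2$-continuous on $[0,\infty)$. Every solution of (3) in the sense above is such a flow. For any two flows $\rho,\rho'$ and any probability measure $\nu$ on $\bar\Omega$,

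$$W_2(\rho(t),\rho'(t))\le e^{-\lambda t}W_2(\rho(0),\rho'(0)),\tag{10}$$

$$W_2^2(\rho(t),\nu)+2t\mathcal F(\rho(t))\le W_2^2(\rho(0),\nu)+2t\mathcal F(\nu).\tag{11}$$

Approximate $\rho_d$ in $W_2$ by bounded densities. By (11) with $\nu=\rho_n$, their flows are uniformly bounded in $L^2$ at each positive time. Lemma 5.1 then bounds them uniformly in $L^\infty$ at each positive time, and (10) passes this bound to $\rho$. Thus $\rho$ is a solution on $[t,T]$ for every $t>0$.

The potential enters our estimates through

$$A=A_1+A_2,\qquad A_1=\int_{\partial\Omega}(\vec n\cdot\nabla V)_+,\qquad A_2=\int|\nabla V|^2,$$

where $\vec n$ is the outer normal. For uniform noise, $A=0$. If $G\in H^1(\Omega)$ and $0\le G\le M$, then

$$\Big|\int\nabla G\cdot\nabla V\Big|\le MA_1.\tag{12}$$

To see this, integrate by parts for $G$ and for $M-G$, and use $\Delta V\ge0$.

**Lemma 5.2.** *Let $t_0>0$, or let $t_0=0$ and $s$ be bounded. For every $\delta>0$ there is a vector field $v$, smooth in space and compactly supported in $\Omega$, such that the flow of $\dot Y=v(T-\tau,Y)$ up to time $T-t_0$ carries $\rho_n$ to within $\delta$ of $\mu(t_0)$ in total variation. It is constructed from the solution of (7), without reference to $\rho_d$.*

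*Proof.* Write (7) as $\partial_t\mu=\nabla\cdot J$. Take a probability density $\phi\in C_c^\infty(\Omega)$ and define

$$M_hf(x)=\int h^{-d}\phi\Big(\frac{x-(1-h)y}h\Big)f(y)\,dy.$$

By convexity, $M_hf$ is supported in a compact subset of $\Omega$ that does not depend on $f$. Also $M_hf\to f$ in $L^1$ as $h\to0$. Put $\mu^h=(1-h)M_h\mu+h$ and $v=(1-h)^2M_hJ/\mu^h$. Then $\partial_t\mu^h=\nabla\cdot(\mu^hv)$, and $\|v(t)\|_{C^1}$ is integrable in time. The flow therefore carries $\mu^h(T)$ to $\mu^h(t_0)$. Push-forwards do not increase total variation, so it suffices to take $h$ small. □

## 6 Analysis

We begin with the long-time behavior of the forward process. Write $\Theta=\mathrm{TV}(\rho(T),\rho_n)$.

**Lemma 6.1.** *For every $\rho_d$,*

$$\Theta\le\sqrt{2\lambda+1/T}\;e^{-\lambda T}W_2(\rho_d,\rho_n).$$

*For uniform noise, let $\lambda_1$ be the first nonzero Neumann eigenvalue of $\Omega$, which is $\pi^2$ for the unit cube. Then*

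$$\Theta\le e^{-\lambda_1T/2},\qquad W_2(\rho(t),\rho_d)\le(2D+1)\,t^{1/(d+2)}\quad(0<t\le1).$$

*Proof.* Let $r=(2\lambda+1/T)^{-1}$. Apply (11) on $[T-r,T]$ with $\nu=\rho_n$, and then (10):

$$2\Theta\le\|\rho(T)-\rho_n\|_2\le r^{-1/2}e^{-\lambda(T-r)}W_2(\rho_d,\rho_n).$$

Since $e^{\lambda r}<2$, the first bound follows.

For uniform noise, let $H=\int\rho\log\rho$. The Poincaré and Jensen inequalities give

$$H'=-\int|\nabla\rho|^2\le-\lambda_1\Big(\int\rho^2-1\Big)\le-\lambda_1(e^H-1).$$

Thus $y=1-e^{-H}\le1$ satisfies $y'\le-\lambda_1y$ for $t>0$. The inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ of (Bretagnolle and Huber 1979) gives $\Theta^2\le e^{-\lambda_1T}$.

Finally, let $\nu$ be the law of $(1-r)X+rZ$, where $X\sim\rho_d$ and $Z\sim\rho_n$ are independent and $r=t^{1/(d+2)}$. Then $W_2(\nu,\rho_d)\le rD$ and $2\mathcal F(\nu)\le r^{-d}$. By (11), $W_2(\rho(t),\rho_d)\le2rD+\sqrt{tr^{-d}}=(2D+1)r$. □

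The next estimate replaces the Lipschitz assumption on the true score. It is uniform over all data distributions.

**Lemma 6.2.** *For $\eta>0$, let $\ell=\log(1+1/\eta)$ and $N_\eta=2(1+AT)(1+\ell)$. Then*

$$\int_0^T\!\!\int\frac{|\nabla\rho|^2}{\rho+\eta}\le N_\eta.$$

*Proof.* Let $I<\infty$ be the same integral over $[t,T]$, where $t>0$. The function

$$\psi(r)=\log(1+r/\eta)+(r/\eta)\log(1+\eta/r)$$

is nonnegative, with $\psi''(r)=-1/(r(r+\eta))$ and $\psi(1)\le1+\ell$. Apply (8) to $\psi(\rho+a)$ and let $a\downarrow0$. By Jensen's inequality,

$$I+\int_t^T\!\!\int\frac{\nabla\rho\cdot\nabla V}{\rho+\eta}=\int\psi(\rho(T))-\int\psi(\rho(t))\le1+\ell.$$

On $\{\rho<1\}$, bound the second term by (12) with $G=\log(1+\min(\rho,1)/\eta)\in[0,\ell]$. On $\{\rho\ge1\}$, use Young's inequality. This gives

$$I\le1+\ell+T\ell A_1+\tfrac12I+\tfrac12TA_2.$$

Hence $I\le N_\eta$. Now let $t\to0$. □

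We also need a one-sided bound on the Laplacian. Its first case is the estimate of (Aronson and Bénilan 1979), with the boundary treated as in (Li and Yau 1986).

**Lemma 6.3.** *Put $\Gamma(t)=1/t$ if the noise is uniform, or $\Gamma(t)=dL$ if (R) holds. In either case, for almost every $t$ and every $G\in H^1(\Omega)$ with $0\le G\le\rho(t)$,*

$$\int\nabla G\cdot\nabla(\rho+V)\le\Gamma(t)\int G.\tag{13}$$

*Proof.* Under (R), the flux is Lipschitz in space and $\partial_t\rho$ is bounded. The weak formulation therefore gives $\rho\,\partial_{\vec n}(\rho+V)=0$ almost everywhere on $\partial\Omega$. Since $0\le G\le\rho$, integration by parts produces no boundary term. The left side of (13) equals $-\int G(\Delta\rho+\Delta V)\le dL\int G$.

For uniform noise, first suppose that the domain is smooth and that the initial datum is smooth, positive and constant near the boundary. Then the solution is smooth and positive, and $q=\Delta\rho$ satisfies

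$$\partial_tq=\rho\Delta q+4\nabla\rho\cdot\nabla q+q^2+2|\nabla^2\rho|^2.$$

Convexity and the Neumann condition give $\partial_{\vec n}|\nabla\rho|^2\le0$. Taking the normal derivative of $\partial_t\rho=\rho q+|\nabla\rho|^2$ then gives $\partial_{\vec n}q\ge0$. Comparison with $-1/t$ yields $q\ge-1/t$, which is (13) for every $G\ge0$.

In general, fix $t_1>0$ and exhaust $\Omega$ by smooth convex domains $\Omega_j$. Start solutions $\rho^j$ on $\Omega_j$ at time $t_1$, from uniformly bounded data of the above kind that converge to $\rho(t_1)$ in $L^2$. The maximum principle bounds $\rho^j$, and the entropy identity bounds $\mathbf 1_{\Omega_j}\nabla\rho^j$ in $L^2$. By the Aubin–Lions lemma on interior subdomains, a subsequence converges to a solution on $\Omega$. This solution is $\rho$, by Lemma 5.1. Weak convergence of the gradients gives (13) with $1/(t-t_1)$ in place of $1/t$. Let $t_1\to0$. □

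We now turn to sampling errors, starting with the original sampler. The Grönwall step below is the usual one (Albergo and Vanden-Eijnden 2023; Benton, Deligiannidis, and Doucet 2023).

**Proposition 6.4.** *Let $\rho_d$ be arbitrary. Suppose that $b=s+\nabla V$ is bounded and $L$-Lipschitz in space, and that (4) is at most $\epsilon^2$. The output $\rho_\theta$ of (5) satisfies*

$$W_1(\rho_\theta,\rho_d)\le D\,\Theta+\epsilon\sqrt{\frac{e^{2LT}-1}{2L}}.$$

*Proof.* The hypotheses give $\nabla(\rho+V)\in L^2(\rho\,dx\,dt)$. The superposition principle (Ambrosio, Gigli, and Savaré 2005, Theorem 8.2.1) then provides a random absolutely continuous curve in $\bar\Omega$ with $X(\tau)\sim\rho(T-\tau)$ and $\dot X=\nabla(\rho+V)(T-\tau,X)$.

Let $Y$ solve the reflected equation (5) from $X(0)$. By convexity, reflection does not increase $|X-Y|$. Therefore

$$\frac d{d\tau}|X-Y|\le L|X-Y|+|s-\nabla\rho|(T-\tau,X).$$

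The Grönwall and Cauchy–Schwarz inequalities bound $\mathbb E|X(T)-Y(T)|$ by the second term of the claim. Replacing the initial law $\rho(T)$ by $\rho_n$ changes the law of $Y(T)$ by at most $\Theta$ in total variation. □

For the corrected sampler, write $\xi=s-\nabla\rho$. The following stability estimate is the central step.

**Lemma 6.5.** *Let $0<t_0<T$ and $\eta>0$, and put*

$$\epsilon_\eta^2=\int_{t_0}^T\!\int_{\{\rho>0\}}(\rho+\eta)|\xi|^2.$$

*Then*

$$\mathrm{TV}(\mu(t_0),\rho(t_0))\le\Theta+\frac3\gamma\,\epsilon_\eta\sqrt{N_\eta}.$$

*Proof.* **The functional.** For $k>0$ and $r\ge0$, define

$$g_k(r)=r\exp\Big(-\frac k{r+\eta}\Big).$$

With $u=k/(r+\eta)$ and $\theta=r/(r+\eta)$, differentiation gives

$$g_k'=e^{-u}(1+\theta u),\qquad rg_k''=ue^{-u}\big(\theta^2u+2\theta(1-\theta)\big).$$

Consequently, for $r>0$,

$$r-k\le g_k\le r,\qquad0\le\frac{rg_k'}{g_k}-1\le u,\qquad0\le1-g_k'\le u,\qquad0\le rg_k''\le u.\tag{14}$$

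Fix $\delta>0$ and a probability density $\omega\in C_c^\infty(0,\delta)$ that is symmetric about $\delta/2$. Its supremum can be taken arbitrarily close to $1/\delta$. Set

$$\Phi(r,m)=\int\omega(k)\,(g_k(r)-m)_+\,dk.$$

By (14),

$$(r-m)_+-\delta/2\le\Phi(r,m)\le(r-m)_+.\tag{15}$$

For $r>0$, put $K=(r+\eta)\log(r/m)$, with $K=\infty$ if $m=0$. Then $g_k(r)>m$ exactly when $k<K$, so

$$\Phi_m=-\int_0^K\omega(k)\,dk,\qquad\Phi_r=\int_0^K\omega(k)g_k'(r)\,dk.\tag{16}$$

**The chain rule.** The function $\Phi$ vanishes for $m\ge r$ and is smooth away from the origin. Where $\omega(K)\ne0$ we have $m\ge re^{-\delta/\eta}$. It follows from (14) and (16) that, on bounded sets, the gradient of $\Phi$ is bounded and its Hessian is $O(1/r)$.

Let $\chi$ be a smooth function that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The same derivative bounds hold for $\chi(r/a)\Phi(r,m)$, uniformly in $a\in(0,1)$. Apply (8) to this function. The fluxes carry the factors $\rho$ and $\mu$, and $\mu\le\rho$ wherever the integrand is nonzero. So the integrand is bounded by $C(1+|\nabla\rho|^2+|\nabla\mu|^2)$. Dominated convergence as $a\to0$ gives

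$$-\frac d{dt}\int\Phi(\rho,\mu)=\int_{\{\rho>0\}}\Big(\rho\nabla\Phi_r\cdot\nabla(\rho+V)+\mu\nabla\Phi_m\cdot\big[\nabla V+(1+\gamma)(\nabla\rho+\xi)-\gamma\nabla\mu\big]\Big).\tag{17}$$

**The potential.** The terms containing $\nabla V$ add up to $\int\nabla G\cdot\nabla V$, where

$$G=\rho\Phi_r+\mu\Phi_m-\Phi=\int_0^K\omega(k)\,(\rho g_k'-g_k)\,dk.$$

This is a Lipschitz function of $(\rho,\mu)$ that vanishes when $\rho=0$. By (14), $0\le\rho g_k'-g_k\le k$, so $0\le G\le\delta/2$. By (12), these terms contribute at most $\delta A/2$.

**The remaining terms.** From (16),

$$\nabla\Phi_m=-\omega(K)\nabla K,\qquad\nabla\Phi_r=\omega(K)g_K'\nabla K+\Big(\int_0^K\omega g_k''\,dk\Big)\nabla\rho.$$

Where $\omega(K)\ne0$, put $Z=\mu\nabla K$. Differentiating $\mu=g_K(\rho)$ gives $\nabla\mu=g_K'\nabla\rho-Z/(\rho+\eta)$. The rest of the integrand in (17) therefore equals

$$|\nabla\rho|^2\int_0^K\omega\,\rho g_k''\,dk+\omega(K)\Big(Z\cdot\big[c\nabla\rho-(1+\gamma)\xi\big]-\frac{\gamma|Z|^2}{\rho+\eta}\Big),\tag{18}$$

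where

$$c=\Big(\frac{\rho g_K'}{g_K}-1\Big)-\gamma(1-g_K').$$

By (14) and $\gamma\le1$, we have $|c|\le\delta/(\rho+\eta)$ wherever $\omega(K)\ne0$. Maximizing over $Z$ bounds (18) by

$$\frac\delta2\,\frac{|\nabla\rho|^2}{\rho+\eta}+\frac{\sup\omega}{4\gamma}\Big(\frac{\delta|\nabla\rho|}{\sqrt{\rho+\eta}}+2\sqrt{\rho+\eta}\,|\xi|\Big)^2.$$

Integrate over $[t_0,T]$, use (15) and Lemma 6.2, and let $\sup\omega\to1/\delta$. We obtain

$$\mathrm{TV}(\mu(t_0),\rho(t_0))-\Theta\le\frac\delta2(1+AT+N_\eta)+\frac{(\delta\sqrt{N_\eta}+2\epsilon_\eta)^2}{4\gamma\delta}.$$

Since $1+AT\le N_\eta/2$, the right side is at most $\gamma^{-1}(\delta N_\eta+\epsilon_\eta\sqrt{N_\eta}+\epsilon_\eta^2/\delta)$. Taking the infimum over $\delta$ proves the lemma. □

**Theorem 6.6.** *Let $\rho_d$ be any probability measure on $\bar\Omega$, let $0<\gamma\le1$ and $0\le t_0<T$, and let $\mu$ solve (7). Suppose that $\epsilon>0$ and*

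$$\int_{t_0}^T\!\!\int\rho\,|s-\nabla\rho|^2\le\epsilon^2.$$

*Then the following bounds hold, with $\Theta$ estimated by Lemma 6.1.*

*(a) If $\int_{t_0}^T\int_{\{0<\rho<1\}}|s-\nabla\rho|^2\le\bar\epsilon^2$, then*

$$\mathrm{TV}(\mu(t_0),\rho(t_0))\le\Theta+\frac{6\epsilon}\gamma\sqrt{(1+AT)\Big(1+\log\big(2+\bar\epsilon^2/\epsilon^2\big)\Big)}.$$

*One may always take $\bar\epsilon=\|s\|_{L^2(\{t>t_0,\ 0<\rho<1\})}+3\sqrt{1+AT}$.*

*(b) If the noise is uniform and $t_0>0$, then*

$$\mathrm{TV}(\mu(t_0),\rho(t_0))\le\Theta+\epsilon\sqrt{\frac2\gamma\Big(1+\log\frac T{t_0}\Big)}.$$

*(c) If (R) holds, then*

$$\mathrm{TV}(\mu(t_0),\rho(t_0))\le\Theta+\epsilon\sqrt{\frac2\gamma(1+dLT)}.$$

*In (a) and (c), the case $t_0=0$ bounds the distance to $\rho_d$ itself.*

*Proof.* By lower semicontinuity of total variation, it suffices to treat $t_0>0$.

For (a), take $\eta=\epsilon^2/(\epsilon^2+\bar\epsilon^2)$ in Lemma 6.5. Splitting the integral at $\rho=1$ gives $\epsilon_\eta^2\le\epsilon^2+\eta(\epsilon^2+\bar\epsilon^2)=2\epsilon^2$. Since $1+1/\eta=2+\bar\epsilon^2/\epsilon^2$, the bound follows. The stated choice of $\bar\epsilon$ is valid because Lemma 6.2 gives $\iint_{\{\rho<1\}}|\nabla\rho|^2\le2N_1\le9(1+AT)$.

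For (b) and (c), put $w=\rho-\mu$. Subtracting (7) from (3) gives

$$\partial_tw=\nabla\cdot\big(w\nabla(\rho+V)-\gamma\mu\nabla w-(1+\gamma)\mu\xi\big).$$

With $\omega$ as in the previous proof, let

$$F(w)=\int\omega(k)(w-k)_+\,dk,\qquad G(w)=\int_0^wk\,\omega(k)\,dk.$$

Then $w_+-\delta/2\le F(w)\le w_+$ and $0\le G(w)\le\min(\delta/2,\rho)$. By (8),

$$-\frac d{dt}\int F(w)=\int\nabla G(w)\cdot\nabla(\rho+V)-\int\omega(w)\,\mu\,\big(\gamma|\nabla w|^2+(1+\gamma)\nabla w\cdot\xi\big).$$

Lemma 6.3 bounds the first term by $\delta\Gamma/2$. Where $\omega(w)\ne0$ we have $\mu\le\rho$. Completing the square therefore bounds the second term, with its sign, by $\gamma^{-1}\sup\omega\int\rho|\xi|^2$. Integrating and letting $\sup\omega\to1/\delta$ gives

$$\mathrm{TV}(\mu(t_0),\rho(t_0))\le\Theta+\frac\delta2\Big(1+\int_{t_0}^T\Gamma\Big)+\frac{\epsilon^2}{\gamma\delta}.$$

Minimizing over $\delta$ proves both claims. □

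For every $\rho_d$ there are fields $s$ with $\epsilon$ and $\bar\epsilon$ arbitrarily small at $t_0=0$: truncate $\nabla\rho$ at a sufficiently high level on each dyadic time interval. In (b), the cost of stopping early is bounded in Lemma 6.1.

The logarithm in (a) can also be removed by a change in training. If uniformly drawn points are added, so that the weight in (4) becomes $\rho+1$, then Lemma 6.5 with $\eta=1$ gives the bound $\Theta+6\gamma^{-1}\epsilon\sqrt{1+AT}$ for all data.

For the loss (4) itself, we now show that the logarithm is necessary. We add oscillations on successively finer scales, in the spirit of the laminate counterexamples of (Conti, Faraco, and Maggi 2005).

Take $\Omega=(0,1)$ with uniform noise, and fix $T>0$ and $0<\gamma\le1$. Call $(\rho,\mu)$ *admissible* if:

- both functions are smooth and positive on $[0,T]\times\mathbb R$, and even and $2$-periodic in $x$;
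- both have unit mass on $(0,1)$ at all times;
- $\partial_t\rho=(\rho\rho_x)_x$ and $\mu(T)=1$.

For an admissible pair, $\mu$ solves (7) with the smooth score

$$s=\frac1{1+\gamma}\Big(\gamma\mu_x+\frac1\mu\int_0^x\partial_t\mu\,dy\Big).\tag{19}$$

Let $\mathcal L(\rho,\mu)$ be the loss (4) of this score.

**Lemma 6.7.** *Let $(\rho,\mu)$ be admissible, and suppose that $a=\rho(0)$ and $b=\mu(0)$ take values in $[m,1/m]$. Let $\alpha,\beta$ be smooth, even and $2$-periodic, with $|\alpha|,|\beta|\le h$ and $0<h\le m/4$. Then there are admissible pairs $(\rho^j,\mu^j)$ such that, uniformly in $x$ as $j\to\infty$,*

$$\rho^j(0)=a+\alpha\cos\pi jx+o(1),\qquad\mu^j(0)=b+\beta\cos\pi jx+o(1),\qquad\rho^j(T)=\rho(T)+o(1),$$

*and*

$$\limsup_{j\to\infty}\mathcal L(\rho^j,\mu^j)\le\mathcal L(\rho,\mu)+\frac14\int B^2+Ch^3,\qquad B=\frac{a+\gamma b}{(1+\gamma)b}\,\beta-\alpha.$$

*The constant $C$ depends only on $m$.*

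*Proof.* Put $\kappa=\pi j$ and

$$Q=\kappa e^{-a(x)\kappa^2t}\sin\kappa x,\qquad P=\kappa^{-2}(1-t/T)\,Q,\qquad E=e^{-m\kappa^2t/2}.$$

Define $\mu^j=\mu+(\beta P)_x$ and $\tilde\rho=\rho+(\alpha P)_x$. Let $\rho^j$ be the smooth solution of the forward equation starting from $\tilde\rho(0)$. The initial values have the stated form, and the masses equal $1$ because $P$ vanishes at $x=0$ and $x=1$. For large $j$, the maximum principle gives $m/2\le\rho^j\le2/m$.

Choose $t_1\in(0,T)$ so small that $t_1\|\rho_x\|_\infty^2\le1$ and $\mu\ge3m/4$ on $[0,t_1]$. In this proof, $C$ depends only on $m$. Constants in $O(\cdot)$ may depend on all the given functions, but not on $j$ or $t_1$. For large $j$, direct differentiation gives

$$\partial_tP=-aQ+O(E),\qquad|(\alpha P)_x|\le2hE,\qquad(\alpha P)_{xx}=-\alpha Q+O(E),\tag{20}$$

and likewise for $\beta$. Also

$$|Q|\le\kappa E,\qquad tQ=O(E/\kappa),\qquad\int_0^\infty\kappa^2E^2\,dt=1/m.$$

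In particular, $\mu^j\ge m/4$ on $[0,t_1]$. On $[t_1,T]$ we have $\mu^j\to\mu$ smoothly. So the pair is admissible for large $j$. Let $s^j$ be its score (19).

**The interval $[t_1,T]$.** The function $U=\int_0^x(\rho^j-\rho)\,dy$ satisfies $U(0,\cdot)=O(1/\kappa)$ and

$$\frac d{dt}\int U^2=-\int(\rho^j+\rho)(\rho^j-\rho)^2\le0.$$

Hence $\rho^j\to\rho$ weakly. The equations are uniformly parabolic, so interior Hölder and Schauder estimates upgrade this to $C^1$ convergence on $[t_1,T]\times\mathbb R$. Thus $\rho^j(T)\to\rho(T)$ uniformly, and the loss on $[t_1,T]$ converges to that of $(\rho,\mu)$.

**The interval $[0,t_1]$.** Write $p=(\alpha P)_x$. Then $\partial_t\tilde\rho=(\tilde\rho\tilde\rho_x+R)_x$, where

$$R=\alpha\,\partial_tP-\rho p_x-p\rho_x-pp_x=\alpha(\rho-a)Q+\alpha pQ+O(E).$$

Since $\rho-a=O(t)$, we have $|R|\le3h^2\kappa E$ for large $j$. The difference $z=\rho^j-\tilde\rho$ satisfies

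$$\partial_tz=(\rho^jz_x+z\tilde\rho_x-R)_x,\qquad z(0)=0.$$

By (20) and the choice of $t_1$, we have $\int_0^{t_1}\|\tilde\rho_x\|_\infty^2\,dt\le C$. The energy estimate and Grönwall's inequality give

$$\sup_{t\le t_1}\|z(t)\|_2+\|z_x\|_{L^2((0,t_1)\times\Omega)}\le Ch^2.\tag{21}$$

By (19) and (20),

$$s^j=-\frac{\beta Q}{1+\gamma}\Big(\gamma+\frac a{\mu^j}\Big)+O(1),\qquad\rho^j_x=-\alpha Q+z_x+O(1).$$

Since $|\mu^j-b|\le2h+O(t)$, it follows that

$$\|s^j-\rho_x^j+BQ\|_{L^2((0,t_1)\times\Omega)}\le Ch^2+O(\sqrt{t_1}).\tag{22}$$

Moreover, $|B|\le Ch$ and $|\rho^j-a|\le|z|+2h+O(t)$. Using (21) and $\int_0^\infty aQ^2\,dt=\frac12\sin^2\kappa x$, we get

$$\limsup_{j\to\infty}\int_0^{t_1}\!\!\int\rho^jB^2Q^2\le\frac14\int B^2+Ch^3.$$

Combining this with (22), the upper limit of the loss on $[0,t_1]$ is at most $\frac14\int B^2+Ch^3+O(\sqrt{t_1})$. The pairs do not depend on $t_1$, so we may let $t_1\to0$. □

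**Theorem 6.8.** *Let $\Omega=(0,1)$ with uniform noise, $T>0$ and $0<\gamma\le1$. Let $\Lambda\ge3$ and $0<\epsilon\le e^{-3\Lambda}$. There are a smooth positive density $\rho_d$ and a smooth score $s$ that satisfy the hypotheses of Theorem 6.6(a) with $t_0=0$ and $\bar\epsilon=2e^\Lambda\epsilon$, and for which*

$$\Theta\le\epsilon^2,\qquad\mathrm{TV}(\mu(0),\rho_d)\ge\frac{\epsilon\sqrt\Lambda}{600}.$$

*In particular, for small $\epsilon$, the choice $\Lambda=\frac13\log(1/\epsilon)$ gives $\bar\epsilon\le1$ and an error of order $\epsilon\sqrt{\log(1/\epsilon)}$.*

*Proof.* Put $\sigma=3\epsilon/\sqrt\Lambda$, so that $\sigma\le e^{-2\Lambda}$. For an admissible pair, write $a=\rho(0)$, $b=\mu(0)$ and $w=a-b$. Choose a smooth function $\chi(a,w)\in[0,1]$ that is supported in

$$\mathcal D=\{|\log a|\le2\Lambda,\ |w|\le a/2\}$$

and equals $1$ on $\{|\log a|\le\Lambda,\ |w|\le e^{-\Lambda}/4\}$. Let $h$ be small. In this proof, constants in $O(\cdot)$ depend only on $\Lambda$, $\sigma$ and $\chi$.

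**The construction.** Start from $\rho=\mu=1$ and perform $\lfloor\Lambda/(10h^2)\rfloor$ rounds. Each round applies Lemma 6.7 twice, always to the current pair:

1. First take $\alpha=h\chi a$ and $\beta=(1+\gamma)b\alpha/(a+\gamma b)$. Then $B=0$. Also $\alpha-\beta=h\chi\theta w$, where $\theta=a/(a+\gamma b)$ lies in $[2/5,1]$ on $\mathcal D$.
2. Then take $\alpha=0$ and $\beta=h\chi\sigma$. Here $|B|\le2h\sigma$.

In each application, take $j$ so large that the $o(1)$ terms, and the excess of the loss over its limiting bound, are at most $h^3$. A value $(a(x),w(x))$ in $\mathcal D$ moves by $O(h)$ in one application, and a value outside $\mathcal D$ moves by $O(h^3)$. There are $O(h^{-2})$ applications, so all values stay within $O(h)$ of $\mathcal D$. For small $h$, the lemma therefore applies throughout, with $m=e^{-2\Lambda}/4$ and amplitudes $O(h)$.

The final pair satisfies

$$\mathcal L\le\sigma^2\Lambda/10+O(h)=\tfrac9{10}\epsilon^2+O(h),\qquad\Theta=O(h).$$

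Thus $\mathcal L\le\epsilon^2$ and $\Theta\le\epsilon^2$ for small $h$. Since $\rho\ge m$, we may take $\bar\epsilon=\epsilon/\sqrt m=2e^\Lambda\epsilon$.

**The error.** Define $f$ by $f''(w)=\sigma/(\sigma^2+w^2)$ and $f(0)=f'(0)=0$. Then $0\le f(w)\le\pi|w|/2$. Let $\Psi(a,w)$ be any of $(\log a)^2$, $w^2$ and $f(w)$. By Taylor's formula and the Riemann–Lebesgue lemma, we can also choose each $j$ so large that the corresponding application changes $\int\Psi(a,w)$ by

$$\frac14\int v^{\mathsf T}\,\nabla^2\Psi(a,w)\,v+O(h^3),\qquad v=(\alpha,\alpha-\beta).\tag{23}$$

In one round, $\int(\log a)^2$ increases by at most $\frac14(2+4\Lambda)h^2+O(h^3)$. Likewise $\int w^2$ increases by at most $\frac12h^2(\sigma^2+\int w^2)+O(h^3)$. Hence, at every stage,

$$\int(\log a)^2\le0.15\,\Lambda^2+O(h),\qquad\int w^2\le\sigma^2e^{\Lambda/20}+O(h).$$

By Chebyshev's inequality, for small $h$ the set where $\chi\ne1$ has measure at most

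$$0.15+16e^{-1.95\Lambda}+O(h)<\tfrac12.$$

The state changes by only $O(h)$ within a round. By (23), each round therefore increases $\int f(w)$ by

$$\frac{h^2}4\int\chi^2\,\sigma\,\frac{\theta^2w^2+\sigma^2}{w^2+\sigma^2}+O(h^3)\ge\frac{\sigma h^2}{50}-O(h^3).$$

Summing over the rounds gives

$$\mathrm{TV}(\mu(0),\rho(0))=\frac12\int|w|\ge\frac1\pi\int f(w)\ge\frac{3\epsilon\sqrt\Lambda}{500\pi}-O(h).$$

For small $h$ this exceeds $\epsilon\sqrt\Lambda/600$. Take $\rho_d=\rho(0)$ and the score (19) of the final pair. □

## 7 Conclusion

A deterministic correction to the reverse process gives the porous medium generative model a total variation guarantee for every data distribution, with no Lipschitz assumption on either score and no exponential factor. For uniform noise and $\bar\epsilon\le1$, the worst-case effect of a score error $\epsilon$ on this sampler has exact order $\epsilon\sqrt{\log(1/\epsilon)}$, and the upper bound does not depend on the dimension. Under the assumptions of the earlier theorem, the dependence is linear. The first example of Section 4 shows that a guarantee free of derivative bounds requires a change of sampler.

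Two questions remain open. We have not bounded the errors due to a finite number of particles, a positive bandwidth or time discretization. We also do not know whether a different sampler, trained with the loss (4), can avoid the logarithm for all data.
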